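\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

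\begin{document}
\title[Continuous-time SGD without ergodicity]{Fluctuations of Continuous-Time Stochastic Gradient Descent without Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We develop a fluctuation theory for Stochastic Gradient Descent in Continuous Time ({\sc sgdct}) when the data are only assumed to be recurrent. There need be no invariant probability measure and no rate of mixing. The role of time is taken by the Green function $v$ of the data, and the learning rate is $C_\alpha v(t)^{-a}$ with $\frac12<a\le1$. For every recurrent diffusion, and for models whose dependence on the parameter is localized in space, the self-normalized error satisfies a quantitative central limit theorem at a rate that is a power of $v$. We then classify the limits under deterministic normalization. They exist for all these learning rates if and only if $v$ is regularly varying, and they are Gaussian if and only if the index is one. For a smaller index and $a=1$, the limit is a Gaussian mixture driven by an exponential functional of a subordinator. It has infinite variance, its tail exponent is determined explicitly by the learning rate, and Wasserstein convergence holds exactly above a second threshold for $C_\alpha$.
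\end{abstract}
\maketitle

\section{Introduction}
An online algorithm learns only while its data are informative. The theory of stochastic approximation usually guarantees this by assuming that the data are ergodic, so that information arrives at a constant long-run rate. Many basic processes fail this assumption. Brownian motion on the line or in the plane returns to every region infinitely often, but spends a vanishing fraction of time there. This paper determines how {\sc sgdct} \cite{SS17,SS20} fluctuates on such data.

The observations solve
\begin{equation}\label{E:X}
dX_t=f^*(X_t)\,dt+dW_t,\qquad X_t\in\R^m,
\end{equation}
with unknown drift $f^*$. For a model $f(x,\theta)$, $\theta\in\R^d$, with Jacobian $J\triangleq\nabla_\theta f$, and a deterministic learning rate $\alpha_t$, the algorithm is
\begin{equation}\label{E:theta}
d\theta_t=\alpha_tJ(X_t,\theta_t)^\top\big[dX_t-f(X_t,\theta_t)\,dt\big].
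\end{equation}
It seeks the minimizer $\theta^*$ of the integral of $g\triangleq\frac12|f-f^*|^2$ against the invariant measure of $X$.

For ergodic data and $\alpha_t=C_\alpha/(C_0+t)$, Sirignano and Spiliopoulos \cite{SS20} proved that $\sqrt t(\theta_t-\theta^*)$ is asymptotically normal. Bourguin, Dhama and Spiliopoulos \cite{BDS} gave a Wasserstein rate for uniformly contracting data, provided that $C_\alpha$ times the convexity constant exceeds $\frac12$. We ask which parts of this picture belong to the algorithm and which are due to the mixing of the data.

Let $v(t)$ be the normalized expected time spent in a ball up to time $t$, and let $\alpha_t=C_\alpha v(t)^{-a}$. Our answer has three parts. First, convergence, the scale $\sqrt{\alpha_t}$ of the error, and the sufficiency of the threshold $\frac12$ require only recurrence. So does a quantitative central limit theorem ({\sc qclt}), once the error is normalized by a covariance computed along the observed path (Theorem \ref{T:qclt}). Second, we give necessary and sufficient conditions on the data for the existence of limit laws and for asymptotic normality, and we identify the limits (Theorem \ref{T:limit}). Third, the non-Gaussian limits at $a=1$ have a tail exponent below two, although $\theta_t$ has moments of every order. We compute this exponent and find exactly when Wasserstein convergence holds (Theorem \ref{T:tails}).

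Between regeneration times of $X$, the algorithm is a Robbins--Monro scheme with a \emph{random} step size, which collapses after each long excursion. The main difficulty is that the error at time $t$ is then a sum of noise terms whose weights depend on the lengths of all the excursions, past and future. These lengths are correlated with the noise, and nothing is assumed about their tails. We replace the weights by ones that depend only on the long excursions, control the replacement pathwise, and condition on those excursions.

Let us place this among earlier results. Stochastic approximation with Markov noise is treated in \cite{BMP}. Recent quantitative Gaussian approximations, some of them sharp, include \cite{KS,ZX,CQZ}. These works assume a stationary distribution. The semimartingale theory of \cite{LST} allows general noise, under hypotheses on the asymptotics of its predictable characteristics. Heavy-tailed limits for {\sc sgd} are obtained in \cite{BMY}, but from noise of infinite variance. For null recurrent processes, the limit theory of additive functionals and martingales starts with Darling and Kac \cite{DK}; see \cite{HL}, and \cite{LL} for normalization by the Green function without regular variation. It has been applied to offline estimators in \cite{KT,HK}. Theorem \ref{T:limit} is a counterpart for stochastic gradient descent of the Darling--Kac and Dynkin--Lamperti theorems \cite[Ch.~8]{BGT}, and we know of no earlier result of this kind. We borrow three ideas: the logarithmic averages of Chung and Erd\H os \cite{CE}, the separation of long from short excursions to obtain asymptotic independence \cite{CF}, and Lamperti's time change \cite{La}.

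Section \ref{S:main} gives the assumptions and theorems. Section \ref{S:proof} derives the theorems from five propositions, and Section \ref{S:ex} works out examples. The propositions are proved in Sections \ref{S:rate}--\ref{S:var}. Section \ref{S:aux} contains two auxiliary proofs and the facts we need on regeneration and renewal theory.

\subsection*{Notation and conventions}
The constants $K,c>0$ do not depend on time and may change between occurrences. We write $\langle y\rangle=(1+|y|^2)^{1/2}$, $\preceq$ for the order on symmetric matrices, and $d_W$ for the Wasserstein-1 distance. The vector $\cN$ is standard Gaussian in $\R^d$ and independent of everything else. A family of events indexed by $t$ is \emph{likely} if their probabilities are at least $1-Kv(t)^{-c}$ for some $K,c$. A family of random variables $\xi_t$ is \emph{negligible} if $\{|\xi_t|\le v(t)^{-c}\}$ is likely for some $c>0$.

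\section{Problem Statement, Assumptions and Main Results}\label{S:main}
With $b\triangleq-\nabla_\theta g=J^\top(f^*-f)$, Equation \eqref{E:theta} reads
\[
d\theta_t=\alpha_tb(X_t,\theta_t)\,dt+\alpha_tJ(X_t,\theta_t)^\top dW_t .
\]

\begin{assumption}[Recurrence]\label{A:rec}
The drift $f^*$ is locally Lipschitz. From every starting point, $X$ does not explode and almost surely visits every open ball. The variable $X_0$ is independent of $W$ and has a bounded density with compact support, and $\theta_0$ is deterministic.
\end{assumption}

Then $X$ is Harris recurrent and has a $\sigma$-finite invariant measure $\mu$, unique up to a constant factor. Let $B$ be the closed unit ball, $\sigma_B$ its hitting time, and
\[
A_t\triangleq\frac1{\mu(B)}\int_0^t\ind_B(X_s)\,ds .
\]
When $\mu$ is infinite, some decay in $x$ is needed even to define the objective.

\begin{assumption}[Localization]\label{A:loc}
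The model $f$ is jointly measurable and $C^3$ in $\theta$. There is a bounded function $\w\ge0$ with $\sup_x\E_x\int_0^{\sigma_B}\w(X_s)\,ds<\infty$ such that, for all $x,\theta$,
\[
|J(x,0)|^2+|\nabla_\theta J(x,\theta)|^2+|b(x,0)|+|\nabla_\theta b(x,\theta)|+|\nabla^2_\theta b(x,\theta)|\le\w(x).
\]
\end{assumption}

A bounded $\w$ with compact support is admissible for \emph{every} recurrent diffusion, because the probability of reaching $B$ within unit time is bounded below on compact sets. We will see that $\mu(\w)<\infty$. Hence $\bar g(\theta)\triangleq\int[g(x,\theta)-g(x,0)]\,\mu(dx)$ is well defined and has a bounded Lipschitz Hessian. The model may be misspecified.

\begin{assumption}[Objective and noise]\label{A:obj}
There are $\theta^*$ and $C_{\bar g}>0$ with $(\theta-\theta^*)\cdot\nabla\bar g(\theta)\ge C_{\bar g}|\theta-\theta^*|^2$ for all $\theta$. The matrix
\[
Q\triangleq\lim_{t\to\infty}\frac{\E[Y_tY_t^\top]}{\E A_t},\qquad Y_t\triangleq\int_0^tJ(X_s,\theta^*)^\top[dX_s-f(X_s,\theta^*)\,ds],
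\]
is positive definite.
\end{assumption}

The limit exists by Lemma \ref{L:cycle}. Let $H\triangleq\nabla^2\bar g(\theta^*)$, and let $h_0\ge C_{\bar g}$ be its least eigenvalue. If $f^*=f(\cdot,\theta^*)$, then $Q=H=\int J^\top J(x,\theta^*)\,\mu(dx)$.

\begin{assumption}[Learning rate]\label{A:lr}
The function $v:[0,\infty)\to(0,\infty)$ is continuous, strictly increasing and subadditive, and $v(t)\sim\E A_t$. The learning rate is $\alpha_t=C_\alpha v(t)^{-a}$ with $C_\alpha>0$ and $\frac12<a\le1$. If $a=1$, then $C_\alpha h_0>\frac12$.
\end{assumption}

Such a $v$ always exists (Section \ref{S:renewal}). For ergodic data with $\mu(\R^m)=1$, one may take $v(t)=C_0+t$. Assumptions \ref{A:rec}--\ref{A:lr} are in force throughout. Put $\hat\tau_t\triangleq\int_0^t\alpha_s\,dA_s$ and
\begin{equation}\label{E:defs}
\F_t\triangleq v(t)^{a/2}(\theta_t-\theta^*),\qquad
\cV_t\triangleq v(t)^a\int_0^t\alpha_s^2\,e^{-(\hat\tau_t-\hat\tau_s)H}Qe^{-(\hat\tau_t-\hat\tau_s)H}\,dA_s .
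\end{equation}
Let $Z_t\triangleq\cV_t^{-1/2}\F_t$, with $Z_t=0$ if $A_t=0$.

\begin{theorem}[{\sc qclt} for all recurrent data]\label{T:qclt}
Almost surely $\theta_t\to\theta^*$. As $t\to\infty$, the variables $\F_t$, $\cV_t$ and $\cV_t^{-1}$ are bounded in probability. There are $K,c>0$ such that, for all $t$,
\begin{equation}\label{E:convex}
\sup_{C\ \mathrm{convex}}|\P(Z_t\in C)-\P(\cN\in C)|\le Kv(t)^{-c},
\end{equation}
and, for every $1$-Lipschitz function $\psi$ bounded by one,
\begin{equation}\label{E:BL}
|\E\psi(Z_t,\cV_t)-\E\psi(\cN,\cV_t)|\le Kv(t)^{-c}.
\end{equation}
\end{theorem}

To describe the limits, fix $\beta\in[0,1]$. For $0<\beta<1$, let $G$ be the $\beta$-th power of a $\mathrm{Beta}(\beta,1-\beta)$ variable. Let $G$ be uniform on $(0,1)$ if $\beta=0$, and let $G=1$ if $\beta=1$. For $q<1$,
\begin{equation}\label{E:G}
\E G^{-q}=\frac{\Gamma(\beta(1-q))}{\Gamma(\beta)\Gamma(1-\beta q)}\quad(\beta>0),\qquad \E G^{-q}=\frac1{1-q}\quad(\beta=0).
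\end{equation}
Let $\zeta$ be a subordinator, independent of $G$, with
\[
\E e^{q\zeta_u}=e^{u\Lambda(q)},\qquad\Lambda(q)\triangleq q\,\E G^{-q}.
\]
If $\beta=1$, then $\zeta_u=u$. If $\beta<1$, then $\zeta$ has no drift, and the tail of its L\'evy measure is the density of $-\log G$. This density is $\bar\Pi(y)=\frac{\sin\pi\beta}{\pi\beta}(e^{y/\beta}-1)^{-\beta}$, read as $e^{-y}$ for $\beta=0$. In all cases $\E\zeta_1=1$.

\begin{theorem}[Classification of the limits]\label{T:limit}
The following are equivalent:
\begin{enumerate}
\item[(i)] $v$ is regularly varying, necessarily with an index $\beta\in[0,1]$;
\item[(ii)] $\F_t$ converges in law for every pair $(a,C_\alpha)$ allowed by Assumption \ref{A:lr};
\item[(iii)] $\F_t$ converges in law for one such pair with $a<1$.
\end{enumerate}
In that case $\F_t\Rightarrow\F_\infty\triangleq\cV^{1/2}\cN$, where
\begin{equation}\label{E:V}
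\cV=\begin{cases}\displaystyle C_\alpha G^{-a}\int_0^\infty e^{-uH}Qe^{-uH}\,du,&a<1,\\[3mm]
\displaystyle C_\alpha^2\,G^{-1}\int_0^\infty e^{\zeta_u}\,e^{-C_\alpha uH}Qe^{-C_\alpha uH}\,du,&a=1.\end{cases}
\end{equation}
For any one allowed pair, including those with $a=1$, $\F_t$ is asymptotically normal if and only if $v$ is regularly varying with index one.
\end{theorem}

\begin{theorem}[Tails and the Wasserstein threshold]\label{T:tails}
Let $a=1$ and let $v$ be regularly varying with index $\beta$. If $\beta=1$, then $d_W(\F_t,\F_\infty)\to0$. If $\beta<1$, let $\kappa\in(0,1)$ be the unique solution of
\[
\E G^{-\kappa}=2C_\alpha h_0 .
\]
Then $\P(|\mathbf e\cdot\F_\infty|>z)\sim c\,z^{-2\kappa}$ for each unit eigenvector $\mathbf e$ of $H$ with eigenvalue $h_0$. Moreover,
\[
\E|\F_t|^p\to\E|\F_\infty|^p<\infty\quad(0<p<2\kappa),\qquad \E|\F_t|^p\to\infty\quad(p\ge2\kappa).
\]
In particular, $d_W(\F_t,\F_\infty)\to0$ if and only if $C_\alpha h_0>\frac12\E G^{-1/2}$.
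\end{theorem}

\begin{remark}[Comparison with the ergodic case]
For $a=\beta=1$, formula \eqref{E:V} is the variance $\bar\Sigma$ of \cite{SS20,BDS}. For $\beta<1$, the Wasserstein threshold is strictly larger than $\frac12$, and no choice of $C_\alpha$ makes the mean square error $O(1/v(t))$. The mixed normal limit of the maximum likelihood estimator in \cite{HK} has all moments of order below two, so its tails are lighter than those of $\F_\infty$ for every $C_\alpha$.
\end{remark}

\begin{remark}[Scope]
The exponent $c$ in Theorem \ref{T:qclt} is not optimized. Assumption \ref{A:loc} excludes the polynomial growth in $x$ allowed in \cite{BDS}, so our theorems do not contain theirs. For $a=1$, we prove that regular variation is necessary only when the limit is Gaussian.
\end{remark}

\section{Proof of the Main Results}\label{S:proof}
From now on $\theta^*=0$. Section \ref{S:regen} constructs regeneration times $0=R_0<R_1<\cdots$ whose increments $D_n=R_n-R_{n-1}\ge1$ are independent and identically distributed. We normalize $\mu$ to be the expected occupation measure of one cycle. This loses nothing: multiplying $\mu$ by $k$, $v$ by $k^{-1}$ and $C_\alpha$ by $k^{-a}$ preserves the algorithm and the statements. Put
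\[
N_t\triangleq\max\{n:R_n\le t\},\qquad U(t)\triangleq\E[N_t+1],\qquad\bar F(t)\triangleq\P(D_1>t).
\]
Then $U\sim v$, and the renewal estimates \eqref{R1}--\eqref{R4} hold. The step sizes along the cycles, and their sums, are
\[
\gamma_n\triangleq\alpha_{R_n},\qquad\tau_n\triangleq\sum_{k<n}\gamma_k .
\]
Let $\Psi(u)\triangleq\int_u^\infty e^{-zH}Qe^{-zH}dz$, so that $|\Psi(u)|+|\Psi'(u)|\le Ke^{-2h_0u}$. Integration by parts in \eqref{E:defs} gives
\begin{equation}\label{E:parts}
v(t)^{-a}\cV_t=\alpha_t\Psi(0)-\alpha_0\Psi(\hat\tau_t)+\int_0^t\Psi(\hat\tau_t-\hat\tau_s)\,|d\alpha_s| .
\end{equation}
We compare this with a functional of the regeneration times alone:
\begin{equation}\label{E:Vstar}
v(t)^{-a}\cV_t^*\triangleq\alpha_t\Psi(0)+\int_0^t\Psi(\tau_{N_t}-\tau_{N_s})\,|d\alpha_s| .
\end{equation}
For constants $h\in(0,h_0)$ and $c_0>0$, to be chosen in Proposition \ref{P:M}, define
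\[
\cM_t\triangleq\sup_{s\le t}\Big(\frac{v(t)}{v(s)}\Big)^{1+c_0}e^{-2h(\tau_{N_t}-\tau_{N_s})}\ge1 .
\]
Since $\alpha=C_\alpha v^{-a}$ with $a\le1$, integration gives, for $s\le t$,
\begin{equation}\label{E:Vbound}
v(t)^a\int_0^se^{-2h(\tau_{N_t}-\tau_{N_u})}|d\alpha_u|\le K\cM_t\Big(\frac{v(s)}{v(t)}\Big)^{c_0},\qquad C_\alpha\Psi(0)\preceq\cV^*_t\preceq K\cM_tI .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:qclt}]
Almost sure convergence is part of Proposition \ref{P:D}. Proposition \ref{P:gauss} gives \eqref{E:BL} and shows that $\cV_t-\cV_t^*$ is negligible. By Proposition \ref{P:M}, $\cM_t$ is bounded in probability. The assertions on $\cV_t$, $\cV_t^{-1}$ and $\F_t$ now follow from \eqref{E:Vbound} and \eqref{E:BL}. The $\rho$-neighborhood of the boundary of a convex set has Gaussian measure at most $K\rho$. Approximating indicators by $\rho^{-1}$-Lipschitz functions therefore bounds the left side of \eqref{E:convex} by $K(\rho+v(t)^{-c}/\rho)$. Take $\rho=v(t)^{-c/2}$.
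\end{proof}

\begin{proof}[Proof of Theorem \ref{T:limit}]
By the preceding proof, $\F_t$ and $(\cV_t^*)^{1/2}\cN$ have the same limits in law along any sequence $t\to\infty$. Under (i), Proposition \ref{P:var} gives $\cV_t^*\Rightarrow\cV$. This proves (ii) and \eqref{E:V}, and (ii) clearly implies (iii).

Suppose that $\F_t$ converges in law, and fix a unit vector $\mathbf e$. Then $\E\exp(-\frac12z^2\,\mathbf e\cdot\cV_t^*\mathbf e)$ converges for all $z$. By tightness, $\mathbf e\cdot\cV^*_t\mathbf e$ converges in law. If $a<1$, Proposition \ref{P:var} shows that $v(R_{N_t})/v(t)$ converges in law, and Proposition \ref{P:conv} gives (i).

If the limit of $\F_t$ is Gaussian, then for any $a$ the variable $\mathbf e\cdot\cV_t^*\mathbf e$ converges in probability to a constant. This constant is positive by \eqref{E:Vbound}. Choose $s$ with $v(s)=v(t)/2$. On $\{N_s=N_t\}$ we have $\cV_t^*=2^a\cV_s^*$, so $\P(N_s=N_t)\to0$. By \eqref{R3}, $U(t)\bar F(t)\to0$. This forces regular variation with index one (Section \ref{S:renewal}). Conversely, $\cV$ is deterministic when $\beta=1$.
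\end{proof}

\begin{proof}[Proof of Theorem \ref{T:tails}]
For $\beta<1$, the function $q\mapsto\E G^{-q}$ increases from $1$ to $\infty$ on $(0,1)$, so $\kappa$ is well defined. For $\beta=1$, put $\kappa=1$. Let $p<2r<2\kappa$. By Proposition \ref{P:M}, we can choose $h,c_0$ with $\sup_t\E\cM_t^r<\infty$.

Let $\Xi_t=|\F_t|^2/\cM_t$. Propositions \ref{P:M} and \ref{P:D} give $\P(\Xi_t>z)\le K_qv(t)z^{-q}$ for every $q$. It is also likely that $\cV_t\preceq K\cM_tI$, so \eqref{E:convex} gives
\[
\P(\Xi_t>z)\le\P(K|\cN|^2>z)+Kv(t)^{-c}.
\]
Use this second bound for $z\le v(t)^{c/k}$, and the first, with $q$ large, for larger $z$. It follows that $\sup_t\E\Xi_t^k<\infty$ for every $k$. By H\"older's inequality, $|\F_t|^p$ is uniformly integrable. This gives convergence of the $p$-th moment, and Wasserstein convergence if $\kappa>\frac12$.

Now let $\beta<1$. The variable $(\mathbf e\cdot\F_\infty)^2$ has the law of a constant multiple of $G^{-1}\cN_1^2\,\mathcal I$, where $\mathcal I=\int_0^\infty e^{\zeta_u-2C_\alpha h_0u}du$. Splitting the integral at $u=1$ gives $\mathcal I=\mathcal I_0+M\mathcal I'$. Here $0<\mathcal I_0\le e^{\zeta_1}$, $M=e^{\zeta_1-2C_\alpha h_0}$, and $\mathcal I'$ is a copy of $\mathcal I$ independent of $(\mathcal I_0,M)$. We have $\E M^\kappa=1$, the law of $\log M$ is nonarithmetic, and $M$ and $\mathcal I_0$ have moments of some order above $\kappa$. Under these conditions, the Kesten--Goldie theorem \cite[Theorem 4.1]{Go} gives $\P(\mathcal I>z)\sim cz^{-\kappa}$ with $c>0$. The independent factor $G^{-1}\cN_1^2$ has a moment of order above $\kappa$, so by Breiman's lemma \cite{Br} it changes only the constant.

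Thus $\E|\F_\infty|^p=\infty$ for $p\ge2\kappa$, and $\E|\F_t|^p\to\infty$ by Fatou's lemma. If $\kappa\le\frac12$, then $d_W(\F_t,\F_\infty)=\infty$ for all $t$, because $\F_t$ is integrable.
\end{proof}

\section{Examples}\label{S:ex}
In each example $d=1$ and $f(x,\theta)=f^*(x)+(\theta-\theta^*)\varphi(x)$, where $\varphi$ is bounded, has compact support, and satisfies $\int|\varphi|^2d\mu=1$. Thus $H=Q=1$. We take $a=1$.

\begin{example}[Brownian motion on the line]
Let $f^*=0$ and let $\mu$ be Lebesgue measure. We may take $v(t)=\sqrt{2(1+t)/\pi}$, so $\beta=\frac12$ and the error has order $t^{-1/4}$. Convergence in law holds for $C_\alpha>\frac12$. In that range, Wasserstein convergence holds exactly when
\[
C_\alpha>\frac{\Gamma(1/4)}{2\sqrt\pi\,\Gamma(3/4)}=0.8346\ldots
\]
\end{example}

\begin{example}[Brownian motion in the plane]
Here $v(t)=\log(e+t)/(2\pi)$, so $\beta=0$ and $\kappa=1-1/(2C_\alpha)$. Wasserstein convergence holds exactly when $C_\alpha>1$. The formula for negative moments of exponential functionals in \cite{BY} reads
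\[
\E\mathcal I^{-k}=\prod_{j=0}^{k-1}(2C_\alpha-\E G^j)=(2C_\alpha)^k\prod_{j=0}^{k-1}\frac{j+\kappa}{j+1}.
\]
Hence $\F_\infty$ has the law of $\sqrt{C_\alpha/(2GG')}\,\cN$, where $G$ is uniform, $G'$ is $\mathrm{Beta}(\kappa,1-\kappa)$, and the three variables are independent.
\end{example}

\begin{example}[Weak confinement]
For $m=1$, $0<\beta<1$ and $f^*(x)=(\frac12-\beta)x/(1+x^2)$, the process is null recurrent with index $\beta$; see \cite{HK}. Together with the preceding example and the ergodic case, this shows that every index in $[0,1]$ occurs.
\end{example}

\section{Bounds Associated with the Random Learning Rate}\label{S:rate}
This section shows that the algorithm forgets its past quickly enough, whatever the law of $D_1$. Define a scalar proxy for the variance by
\[
\s_0=1,\qquad\s_{n+1}=e^{-2h\gamma_n}\s_n+\gamma_n^2 .
\]
We write $T_n\triangleq\sum_{k<n}1/v(R_k)$, and $t[y]\triangleq v^{-1}(e^{-y}v(t))$ for $0\le y\le\log(v(t)/v(0))$.

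\begin{proposition}\label{P:M}
There are $h\in(0,h_0)$ and $c_0,r>0$ with $\sup_t\E\cM_t^r<\infty$. If $a=1$ and $v$ is regularly varying, this holds, with suitable $h,c_0$, for any $r\in(0,1)$ such that $\E G^{-r}<2C_\alpha h_0$. Moreover $\gamma_n\le K\s_n$ and, for $s\le t$,
\begin{equation}\label{E:forget}
v(t)^ae^{-2h(\tau_{N_t}-\tau_{N_s})}\s_{N_s}\le K\cM_t\,(v(s)/v(t))^{c_0}.
\end{equation}
\end{proposition}

The proof uses two lemmas.

\begin{lemma}\label{L:gen}
Let $v$ be regularly varying with index $\beta$, and put $\tilde v(t)=(1+\beta)t^{-1}\int_0^tv(u)\,du$. Then $\tilde v$ is increasing, $\tilde v\sim v$, and for every $q<1$,
\[
v(s)\,\E\Big[\Big(\frac{\tilde v(s+D_1)}{\tilde v(s)}\Big)^q-1\Big]\longrightarrow\Lambda(q)\qquad(s\to\infty).
\]
\end{lemma}

\begin{lemma}\label{L:exp}
For each $\eps\in(0,1)$, the bound
\begin{equation}\label{E:exp}
\E e^{-p(T_{N_t}-T_{N_s})}\le K(v(s)/v(t))^q,\qquad s\le t,
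\end{equation}
holds for some $p>0$ with $q=(1-\eps)p$. If $v$ is regularly varying, it holds whenever $0<q<1$ and $p>\Lambda(q)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:M}]
If $a=1$, choose $h<h_0$ with $\lambda\triangleq2hC_\alpha>1$. If $a<1$, take any $h\in(0,h_0)$ and $\lambda=2$. In both cases $2h(\tau_n-\tau_k)\ge\lambda(T_n-T_k)-K$ for $k\le n$; for $a<1$ we use $R_j\ge j$. Splitting the supremum at the times $t[j]$, with $j$ an integer, gives
\[
\cM_t^r\le K\sum_je^{jr(1+c_0)}\exp\big(-r\lambda(T_{N_t}-T_{N_{t[j]}})\big).
\]
The expectation is bounded if \eqref{E:exp} holds with $p=r\lambda$ and $q>r(1+c_0)$. In general, take $\eps$ with $(1-\eps)\lambda>1$, then $r=p/\lambda$, and then $c_0$ small. In the regularly varying case we have $\Lambda(r)<2C_\alpha h_0r$. So $\Lambda(q)<r\lambda$ when $q>r$ is close to $r$ and $h$ is close to $h_0$, and we again take $c_0$ small.

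Let $c\le\min(1/\gamma_0,1/(2h))$. If $\s_n\ge c\gamma_n$, then $\s_{n+1}\ge(1-2h\gamma_n)c\gamma_n+\gamma_n^2\ge c\gamma_{n+1}$. So $\gamma_n\le K\s_n$ by induction. Finally,
\[
e^{2h\tau_{N_s}}\s_{N_s}=1+\sum_{k<N_s}\gamma_k^2e^{2h\tau_{k+1}}\le K\sum_j\alpha_{s[j]}\,e^{2h\tau_{N_{s[j]}}}.
\]
Here we grouped the $R_k$ between consecutive times $s[j]$ and used $\sum_{k\le n}\gamma_ke^{2h\tau_{k+1}}\le Ke^{2h\tau_n}$. Multiply by $v(t)^ae^{-2h\tau_{N_t}}$. The $j$-th term is then at most $K\cM_t(e^{-j}v(s)/v(t))^{c_0}$, which proves \eqref{E:forget}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:gen}]
Karamata's theorem gives $\tilde v\sim v$. Also $t\tilde v'=(1+\beta)v-\tilde v>0$, so $t\tilde v'/\tilde v\to\beta$. Put $x_1=\log(\tilde v(s+D_1)/\tilde v(s))$ and
\[
\bar\Pi_s(y)\triangleq v(s)\P(x_1>y)=v(s)\bar F\big(\tilde v^{-1}(e^y\tilde v(s))-s\big).
\]
The expression in the lemma equals $q\int_0^\infty e^{qy}\bar\Pi_s(y)\,dy$. By \eqref{RV}, $\bar\Pi_s(y)\to\bar\Pi(y)$ for $y>0$, where $\bar\Pi=0$ if $\beta=1$. Subadditivity and $\bar F\le K/v$ give $\bar\Pi_s(y)\le K_\eps e^{-y}$ for $y\ge\eps$ and large $s$.

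It remains to show that $\int_0^\eps\bar\Pi_s=v(s)\E[x_1\wedge\eps]$ tends to $\ind_{\{\beta=1\}}$ as $s\to\infty$ and then $\eps\to0$. Write $x_1=\int_0^{D_1}(\tilde v'/\tilde v)(s+u)\,du$ and $\m(t)=\E[D_1\wedge t]$. For $\beta>0$ and $\eps'=e^{\eps/\beta}-1$, this gives
\[
v(s)\E[x_1\wedge\eps]=(\beta+O(\eps)+o(1))\,v(s)\m(\eps's)/s .
\]
By \eqref{RV}, the last factor tends to $(\eps')^{1-\beta}/(\Gamma(1+\beta)\Gamma(2-\beta))$, as required. For $\beta=0$, we have instead $v(s)\E[x_1\wedge\eps]\le o(1)v(s)\m(s)/s+\eps v(s)\bar F(s)\le o(1)+K\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:exp}]
Fix $j\ge1$. Start the renewal sequence at a time $s$, and define $s'$ by $v(s')=e^jv(s)$. A \emph{block} consists of the renewals in $[s,s']$, and the next block starts at the first renewal $s''>s'$. Put
\[
\Delta T=\sum_{k:\,s+R_k\le s'}\frac1{v(s+R_k)},\qquad\Delta x=\log\frac{v(s'')}{v(s)} .
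\]
By \eqref{R3} and subadditivity, $\P(\Delta x>j+z)\le Ke^{-z}$, with $K$ independent of $j$ and $s$. By \eqref{R1}, $\E(\Delta T)^2\le Ke^{2j}$. Subadditivity and $U\sim v$ also give
\[
\E\Delta T\ge\int_{\{v(u)\le(e^j-1)v(s)\}}\frac{U(du)}{v(s)+v(u)}\longrightarrow\int_0^{e^j-1}\frac{dz}{1+z}=j\qquad(s\to\infty).
\]
Let $q=(1-\eps)p$ with $p\le\frac14$. Using $e^z\le1+z+z^2e^{z^+}$, and \eqref{R1} for the mixed moments, we obtain for all $s$ beyond some $s_*=s_*(j)$,
\[
\E e^{q\Delta x-p\Delta T}\le1+p\big[(1-\eps)(j+K)-(j-1)\big]+K_jp^2 .
\]
Choose $j$ large, and then $p$ small, so that the right side is at most one. Then $v^qe^{-pT}$, sampled at the starts of the blocks, is a supermartingale. Stop it at the first start where $v>e^{-j}v(t)$. The completed blocks contain only renewals in $[s,t]$, so
\begin{equation}\label{E:fromrenewal}
\E\exp\Big(-p\sum_{k:\,s+R_k\le t}\frac1{v(s+R_k)}\Big)\le K\Big(\frac{v(s)}{v(t)}\Big)^q,\qquad s\ge s_*.
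\end{equation}
This is trivially true for $s>t$ as well.

In the regularly varying case, Lemma \ref{L:gen} gives $\E\tilde v(s+D_1)^q\le e^{p/v(s)}\tilde v(s)^q$ for large $s$. So $\tilde v^qe^{-pT}$ is a supermartingale along the renewals themselves. Stopping at the first renewal after $t$ gives \eqref{E:fromrenewal} again.

To deduce \eqref{E:exp}, apply \eqref{E:fromrenewal} at the first renewal $R$ after $s\vee s_*$. Since $q<1$, \eqref{R3} gives $\E v(R)^q\le Kv(s)^q$.
\end{proof}

\section{The Algorithm along Regeneration Cycles}\label{S:cycle}
We use the filtration $(\cG_n)$ and the variables $\hat X_n$ of Section \ref{S:regen}. Write $\E_n$ for expectation given $\cG_n$, and $\|\cdot\|_{q,n}$ for the corresponding $L^q$ norm. Set
\[
\vt_n\triangleq\E_n\theta_{R_n},\qquad\eta_{n+1}\triangleq\E_{n+1}Y_{R_{n+1}}-\E_nY_{R_n},\qquad
\cD_t\triangleq\frac{|\theta_t|^2}{\s_{N_t}}\vee\max_{n\le N_t}\frac{|\vt_n|^2}{\s_n}.
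\]

\begin{proposition}\label{P:D}
Almost surely $\theta_t\to0$. For every $h\in(0,h_0)$ and $q\ge1$, we have $\P(\cD_t>z)\le K_qv(t)z^{-q}$ for all $t$ and all $z\ge1$.
\end{proposition}

The proposition rests on the following discrete recursion.

\begin{lemma}\label{L:cycle}
For each $n$, $\sup_{t\le R_n}|\theta_t|$ has moments of all orders. For all $n$ beyond a deterministic $n_*$,
\begin{equation}\label{E:rec}
\vt_{n+1}=\vt_n+\gamma_n\big[-\nabla\bar g(\vt_n)+\eta_{n+1}+\eta'_{n+1}+\rho_n\big],
\end{equation}
where $\E_n\eta_{n+1}=\E_n\eta'_{n+1}=0$ and $\rho_n$ is $\cG_n$-measurable. For every $q\ge2$,
\begin{gather*}
\|\eta_{n+1}\|_{q,n}\le K_q,\qquad\|\eta'_{n+1}\|_{q,n}\le K_q\langle\vt_n\rangle,\qquad\|\eta'_{n+1}\|_{2,n}\le K(|\vt_n|+\gamma_n^{1/5}),\\
|\rho_n|\le K\gamma_n^{3/4}\langle\vt_n\rangle,\qquad\sup_{R_n\le t\le R_{n+1}}|\theta_t-\vt_n|\le\gamma_n\langle\vt_n\rangle O_{n+1}\quad\text{with}\quad\|O_{n+1}\|_{q,n}\le K_q .
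\end{gather*}
Finally, $\E_n[\eta_{n+1}\eta_{n+1}^\top]=\mathsf Q(\hat X_n)$ for $n\ge1$, where $\mathsf Q$ is a bounded function, and $Q=\E\mathsf Q(\hat X_1)$.
\end{lemma}

Since $\{n\le N_t\}\in\cG_n$, any variables with $\|O_{n+1}\|_{q,n}\le K_q$ satisfy
\begin{equation}\label{E:max}
\E\max_{n\le N_t}O_{n+1}^q\le\E\sum_{n\le N_t}O_{n+1}^q\le K_qv(t).
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:D}]
We may take $q$ to be an integer. Fix $h'\in(h,h_0)$. Near zero, $\theta\cdot\nabla\bar g(\theta)\ge h'|\theta|^2$. Choose an integer $q'$ with $q'C_{\bar g}\ge2qh_0$, and let
\[
\mathsf L(\theta)=|\theta|^{2q}+M|\theta|^{2q'}.
\]
Take $M$ so large that the second term dominates outside that neighborhood of zero. Then $\nabla\mathsf L\cdot\nabla\bar g\ge2qh'\mathsf L$ everywhere.

Expand $|\vt_{n+1}|^{2k}$ to second order, for $k=q$ and $k=q'$. By Lemma \ref{L:cycle}, the conditional expectation of the terms other than $|\vt_n|^{2k}$ and the gradient term is at most
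\[
K\big(\gamma_n^{7/4}|\vt_n|^{2k-1}\langle\vt_n\rangle+\gamma_n^2|\vt_n|^{2k-2}\langle\vt_n\rangle^2+\gamma_n^{2k}\langle\vt_n\rangle^{2k}\big).
\]
Recall that $\gamma_n\le C_\alpha v(n)^{-a}\to0$. By Young's inequality, for any $\eps>0$ this expression is at most $\eps\gamma_n|\vt_n|^{2k}+K\gamma_n^{k+1}$ when $n$ is large. After increasing $n_*$,
\begin{equation}\label{E:lyap}
\E_n\mathsf L(\vt_{n+1})\le(1-2qh\gamma_n)\mathsf L(\vt_n)+K\gamma_n^{q+1},\qquad n\ge n_* .
\end{equation}

The variable $\s_{n+1}$ is $\cG_n$-measurable, $\s_{n+1}\ge e^{-2h\gamma_n}\s_n$, and $\gamma_n\le K\s_n$. So $\mathsf L(\vt_n)/\s_n^q-Kn$ is a supermartingale for $n\ge n_*$. Stop it when $\mathsf L(\vt_n)/\s_n^q$ first exceeds $z^q$, or at the stopping time $(N_t+1)\vee n_*$. This gives
\[
\P\Big(\max_{n_*\le n\le N_t}|\vt_n|^2/\s_n>z\Big)\le K_qv(t)z^{-q}.
\]
For $n<n_*$, $\s_n$ is bounded below and all moments are finite. For $N_t\ge n_*$,
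\[
|\theta_t|^2/\s_{N_t}\le K(1+|\vt_{N_t}|^2/\s_{N_t})(1+O_{N_t+1}^2).
\]
Since $q$ is arbitrary, \eqref{E:max} completes the tail bound.

Next, $\E\sum\gamma_n^2=\int\alpha^2dU<\infty$ because $2a>1$, and $\sum\gamma_n=\infty$ almost surely by \eqref{E:exp}. Apply the supermartingale convergence theorem to \eqref{E:lyap} with $q=1$. It shows that $\mathsf L(\vt_n)$ converges and that $\sum\gamma_n\mathsf L(\vt_n)<\infty$. Hence $\vt_n\to0$. Since also $\sum\gamma_n^2O_{n+1}^2<\infty$, we get $\theta_t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:cycle}]
Let $s=(R_n-1)^+$, and take all suprema over $t\in[s,R_{n+1}]$. Given $\cG_n$, the law of the path after $s$ has a bounded density with respect to that of the unconditioned diffusion. So moments may be estimated under the latter law.

By It\^o's formula, $\langle\theta_t\rangle^q\exp(-K_q\int_s^t\alpha_u\w(X_u)\,du)$ is a supermartingale for every $q\ge2$. The integral $\int_s^{R_{n+1}}\w(X_u)\,du$ has a uniformly bounded exponential moment. Since $\w$ is bounded and $\alpha_u\to0$, \emph{every} exponential moment of $\int_s^{R_{n+1}}\alpha_u\w(X_u)\,du$ is uniformly bounded. The maximal inequality and the Cauchy--Schwarz inequality give $\|\sup\langle\theta_t\rangle\|_{q,n}\le K_q\langle\theta_s\rangle$. The first assertion follows by induction.

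Let $\chi_n=1-\gamma_{n+1}/\gamma_n$. By subadditivity,
\[
\sup|\alpha_t/\gamma_n-1|\le\chi_n+K/v(R_n)\le K .
\]
The Burkholder--Davis--Gundy inequality now gives $\|\sup|\theta_t-\theta_s|\|_{q,n}\le K_q\gamma_n\langle\theta_s\rangle$. In particular $|\vt_n-\theta_s|\le K\gamma_n\langle\theta_s\rangle$, so $\langle\theta_s\rangle\le2\langle\vt_n\rangle$ for $n\ge n_*$. This proves the bound involving $O_{n+1}$.

The stochastic integral over $[R_n,R_{n+1}]$ has conditional mean zero. Therefore
\[
\E_n[\vt_{n+1}-\vt_n]=\E_n\int_{R_n}^{R_{n+1}}\alpha_tb(X_t,\theta_t)\,dt .
\]
Replacing $\alpha_t$ by $\gamma_n$ and $\theta_t$ by $\vt_n$ turns the right side into $-\gamma_n\nabla\bar g(\vt_n)$. We call the error $\gamma_n\rho_n$. By \eqref{R4}, $|\rho_n|\le K(\gamma_n+v(R_n)^{-3/4})\langle\vt_n\rangle$, which is the stated bound. In the same way, $\E_n\eta_{n+1}=-\nabla\bar g(0)=0$. The moments of $\eta_{n+1}$ are controlled by those of $\sup|Y_t-Y_s|$.

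Define $\eta'_{n+1}$ by \eqref{E:rec}, and let $\Theta_t=\theta_t-\theta_s-\gamma_n(Y_t-Y_s)$. Then $\gamma_n\eta'_{n+1}=\E_{n+1}\Theta_{R_{n+1}}-\E_n\Theta_{R_{n+1}}$. The Lipschitz bounds of Assumption \ref{A:loc} give
\[
\|\Theta_{R_{n+1}}\|_{q,n}\le K_q\gamma_n\big(\|\sup|\theta_t|\|_{2q,n}+\|\chi_n\|_{2q,n}+1/v(R_n)\big).
\]
Both bounds on $\eta'_{n+1}$ follow, since $\chi_n\le1$ and $\|\chi_n\|_{4,n}\le Kv(R_n)^{-7/32}$ by \eqref{R4}.

For $n\ge1$, the conditional law of $\eta_{n+1}$ depends only on $\hat X_n$, which defines $\mathsf Q$. Let $S=\sum_{k\le N_t+1}\eta_k$. By optional stopping and Wald's identity, $\E[SS^\top]=U(t)\E\mathsf Q(\hat X_1)+O(1)$. On $\{N_t=n\}$, $|Y_t-S|$ is at most a variable with bounded $\|\cdot\|_{4,n}$ norm. So $\E|Y_t-S|^2\le Kv(t)^{1/2}$ by \eqref{E:max}. This identifies $Q$.
\end{proof}

\section{Decoupling and Gaussian Approximation}\label{S:gauss}

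\begin{proposition}\label{P:gauss}
The difference $\cV_t-\cV_t^*$ is negligible, and \eqref{E:BL} holds.
\end{proposition}

In this section $t$ is large, and we abbreviate $v=v(t)$ and $N=N_t$. By Propositions \ref{P:M} and \ref{P:D}, the event $\{\cM_t+\cD_t\le v^\eps\}$ is likely for every $\eps>0$. So multiplication by $\cM_t$ or $\cD_t$ preserves negligibility. Put $\eps_*=(2a-1)/4$, and fix $0<\delta\le\eps_*/20$ with $(1-\delta)(1+c_0)>1$. Let
\[
n_0=\lceil v^{1-\delta}\rceil,\qquad n_1=\lceil v^{1+\delta}\rceil .
\]
For a sequence $(\omega_k)$ supported in $[n_0,n_1)$, write $\|\omega\|_1=\sum_k|\omega_k|$ and $\|\omega\|_{TV}=\sum_k|\omega_{k+1}-\omega_k|$.

The next two lemmas are proved in Section \ref{S:auxproofs}. The first is uniform over all weights, so it applies to weights that depend on the future.

\begin{lemma}\label{L:weights}
Let $(\xi_k)_{n_0\le k<n_1}$ be martingale differences whose moments of each order are bounded uniformly in $k$ and $t$. Suppose that their conditional variances are at most a deterministic $\varsigma^2$. Then it is likely that, simultaneously for all sequences $\omega$ as above and all integers $\ell\ge1$,
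\[
\Big|\sum_k\omega_k\xi_k\Big|\le v^\delta(\varsigma\sqrt\ell+1)\big(\|\omega\|_1/\ell+\|\omega\|_{TV}\big).
\]
\end{lemma}

\begin{lemma}\label{L:clt}
Let $(\xi_k)$ be finitely many martingale differences in $\R^d$, and let $V$ be the sum of their conditional covariances. Suppose that $\sum\E|\xi_k|^3\le\eps$ and $\P(|V-I|>\eps)\le\eps$. Then $|\E\psi(\sum\xi_k)-\E\psi(\cN)|\le K_d\,\eps^{1/3}$ for every $1$-Lipschitz $\psi$ bounded by one.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:gauss}]
Define $t',t''$ by $v(t')=v^{1-2\delta}$ and $v(t'')=v^{1-\delta/2}$. Put $\bar\gamma=\alpha_{t'}\le Kv^{-a+2\delta}$. By \eqref{R1} and \eqref{R2}, it is likely that
\[
N_{t'}<n_0/2,\qquad2n_0\le N_{t''}\le N\le n_1/2 .
\]
Then $\gamma_k\le\bar\gamma$ for $k\ge n_0/2$. All pathwise estimates below hold on likely events.

\smallskip
\noindent\textbf{Step 1: Linearization.}
For $k\ge N_{t'}$, the definition of $\s$ and Proposition \ref{P:M} give $\s_k\le\s_{N_{t'}}+K\gamma_{N_{t'}}\le K\cM_{t'}\bar\gamma$. Hence
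\[
|\vt_k|^2\le K\cD_t\cM_{t'}\bar\gamma\le v^{-a+3\delta}\qquad(n_0\le k\le N).
\]
Define the weights
\[
\omega_k=\gamma_ke^{-(\tau_N-\tau_{k+1})H}\,\ind_{\{n_0\le k<N\}} .
\]
In an eigenbasis of $H$, each entry is a product of two monotone sequences on $[n_0,N)$. Thus $\|\omega\|_1\le K$ and $\|\omega\|_{TV}\le K\bar\gamma$. Taylor's formula in \eqref{E:rec} yields
\[
\vt_N=e^{-(\tau_N-\tau_{n_0})H}\vt_{n_0}+\sum_k\omega_k\big(\eta_{k+1}+\eta'_{k+1}+O(\gamma_k^{3/4}+|\vt_k|^2)\big).
\]
The sequence $e^{2h\tau_n}\s_n$ increases and $n_0\le N_{t''}$. So \eqref{E:forget} gives
\begin{equation}\label{E:initial}
v^ae^{-2h(\tau_N-\tau_{n_0})}\s_{n_0}\le K\cM_tv^{-c_0\delta/2}.
\end{equation}
Since $|\vt_{n_0}|^2\le\cD_t\s_{n_0}$, the initial term times $v^{a/2}$ is negligible. The same holds for the contribution of the $O(\cdot)$ terms.

Multiply $\eta'_{k+1}$ by the predictable indicator of $\{|\vt_k|^2\le v^{-a+3\delta},\ \gamma_k\le\bar\gamma\}$. This does not change the sum on our event. Lemma \ref{L:weights}, with $\varsigma=v^{-1/12}$ and $\ell=\lceil1/\bar\gamma\rceil$, bounds that sum by $Kv^\delta(v^{-1/12}\sqrt{\bar\gamma}+\bar\gamma)$. Finally, $|\theta_t-\vt_N|\le v^\delta\bar\gamma$ by \eqref{E:max}. We conclude that
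\begin{equation}\label{E:linear}
\F_t-v^{a/2}\sum_k\omega_k\eta_{k+1}\quad\text{is negligible}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: Comparison of the covariances.}
In \eqref{E:Vstar}, the contribution to $\cV_t^*$ of $s<R_{n_0}\le t''$ is negligible by \eqref{E:Vbound}. Summation by parts shows that the remaining part of $v^{-a}\cV_t^*$ equals
\[
\gamma_{n_0}\Psi(\tau_N-\tau_{n_0})+\sum_{k=n_0}^{N-1}\gamma_{k+1}\big[\Psi(\tau_N-\tau_{k+1})-\Psi(\tau_N-\tau_k)\big].
\]
The first term is controlled by \eqref{E:initial}. The sum equals $\sum\omega_kQ\omega_k+O(\bar\gamma^2)$, because $\sum_{k\ge n_0}(\gamma_k-\gamma_{k+1})\gamma_k\le\bar\gamma^2$. Hence
\begin{equation}\label{E:cov}
\cV_t^*-v^a\sum_k\omega_kQ\omega_k\quad\text{is negligible}.
\end{equation}

Next let $\mathcal A_{k+1}=A_{R_{k+1}}-A_{R_k}$. This variable has mean one, is independent of $\cG_k$, and is $\cG_{k+2}$-measurable. For $j\ge n$ and $s\in[R_j,R_{j+1})$,
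\[
\hat\tau_s-\tau_j-(\hat\tau_{R_n}-\tau_n)=\sum_{k=n}^{j-1}\Big[\gamma_k(\mathcal A_{k+1}-1)+O(\gamma_k\chi_k\mathcal A_{k+1})\Big]+O(\gamma_j\mathcal A_{j+1}).
\]
The terms $\gamma_k(\mathcal A_{k+1}-1)$ form two martingales, one for even $k$ and one for odd $k$. For $p>1$,
\[
\E_n\sum_{k\ge n}v(R_k)^{-p}\le\int\frac{U(du)}{(v(R_n)\vee v(u))^p}\le Kv(R_n)^{1-p}.
\]
Use this with $p=2a$ and $p=a+\frac34$, together with Doob's inequality and \eqref{R4}. The oscillation $\mathcal R$ of $s\mapsto\hat\tau_s-\tau_{N_s}$ on $[R_n,\infty)$ then satisfies $\E_n\mathcal R\le Kv(R_n)^{1/2-a}$.

Take $n=\lceil v^{\delta/2}\rceil$, and define $t_1$ by $v(t_1)=v^\delta$. It is likely that $v(R_n)\ge v^{\delta/4}$ and $R_n\le t_1$. In particular, $\mathcal R$ is negligible. Compare \eqref{E:parts} with \eqref{E:Vstar}, treating $[t_1,t]$ and $[0,t_1]$ separately. On $\{\mathcal R\le1\}$ we get
\[
|\cV_t-\cV_t^*|\le K\mathcal R\cM_t+Kv^ae^{-2h(\tau_N-\tau_{N_{t_1}})}\le K\cM_t\big(\mathcal R+v^{a-(1-\delta)(1+c_0)}\big).
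\]
This proves the first assertion of the proposition.

\smallskip
\noindent\textbf{Step 3: Weights that depend only on the long cycles.}
Define $L$ by $v(L)=v^{\eps_*}$, and recall $\m(L)=\E[D_1\wedge L]$. Put
\[
\tilde R_n=\sum_{k=1}^n\big[\m(L)+(D_k-L)^+\big],\qquad\cH=\sigma\big((D_k-L)^+:k\ge1\big).
\]
Define $\tilde N,\tilde\gamma_k,\tilde\omega_k$ from $\tilde R$ exactly as $N,\gamma_k,\omega_k$ were defined from $R$. They are $\cH$-measurable.

The increments of $R_n-\tilde R_n$ are independent and centered. By \eqref{R1}, their variance is at most $L\m(L)\le Kv^{\eps_*}\m(L)^2$. Let $\Delta=\lceil v^{1/2+\eps_*}\rceil=\lceil v^{a-\eps_*}\rceil$. By Kolmogorov's inequality, it is likely that $|R_n-\tilde R_n|\le\Delta\m(L)$ for all $n\le n_1$. Every increment of $\tilde R$ is at least $\m(L)$, so
\[
\tilde R_{n-\Delta}\le R_n\le\tilde R_{n+\Delta}\qquad(\Delta\le n\le n_1).
\]
Thus an error in time becomes a shift of the index, and no smoothness of $\alpha$ is needed. Indeed $|N-\tilde N|\le\Delta$, and by monotonicity
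\[
\sum_{k=n_0}^{n_1}|\gamma_k-\tilde\gamma_k|\le\sum_{k\ge n_0}(\tilde\gamma_{k-\Delta}-\tilde\gamma_{k+\Delta})\le2\Delta\gamma_{n_0-2\Delta}\le2\Delta\bar\gamma .
\]
For $n_0\le k<N\wedge\tilde N$, the exponents in $\omega_k$ and $\tilde\omega_k$ therefore differ by $O(\Delta\bar\gamma)=o(1)$. It follows that
\[
\|\omega-\tilde\omega\|_1\le K\Delta\bar\gamma,\qquad\|\tilde\omega\|_1\le K,\qquad\|\tilde\omega\|_{TV}\le K\bar\gamma .
\]
Lemma \ref{L:weights} with $\ell=\Delta$ gives
\[
\Big|\sum_k(\omega_k-\tilde\omega_k)\eta_{k+1}\Big|\le Kv^\delta\sqrt\Delta\,\bar\gamma\le Kv^{-a/2-\eps_*/2+3\delta}.
\]
The sum in \eqref{E:cov} changes by $O(\Delta\bar\gamma^2)=O(v^{-a-\eps_*+4\delta})$. So \eqref{E:linear} and \eqref{E:cov} remain true with $\tilde\omega$ in place of $\omega$. Write $\tilde\cV=v^a\sum\tilde\omega_kQ\tilde\omega_k$.

\smallskip
\noindent\textbf{Step 4: Conditioning on the long cycles.}
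Let
\[
\hat\eta_{k+1}=\ind_{\{D_{k+1}\le L\}}\big(\eta_{k+1}-\E[\eta_{k+1}\mid\cG_k,\ D_{k+1}\le L]\big).
\]
The variables $D_j$ with $j\ge k+2$ are independent of $\cG_{k+1}$. So the $\hat\eta_k$ are martingale differences both for $(\cG_k)$ and for $(\cG_k\vee\cH)$, with bounded conditional moments. Since $\bar F(L)\le Kv^{-\eps_*}$, the Cauchy--Schwarz inequality gives
\begin{gather*}
\E_k|\eta_{k+1}-\hat\eta_{k+1}|^2\le Kv^{-\eps_*/2},\\
\hat Q_k\triangleq\E[\hat\eta_{k+1}\hat\eta_{k+1}^\top\mid\cG_k\vee\cH]=\mathsf Q(\hat X_k)+O\big(v^{-\eps_*/2}+\ind_{\{D_{k+1}>L\}}\big).
\end{gather*}
Apply Lemma \ref{L:weights} to $\eta-\hat\eta$ with $\ell=\lceil1/\bar\gamma\rceil$. It shows that $\F_t-v^{a/2}\sum\tilde\omega_k\hat\eta_{k+1}$ is negligible.

Apply it also, with the same $\ell$, to the two sequences $\mathsf Q(\hat X_k)-Q$ and $\ind_{\{D_{k+1}>L\}}-\bar F(L)$, each of which is independent, bounded and centered. As weights take products of two entries of $\tilde\omega_k$. These have $\|\cdot\|_1\le K\bar\gamma$ and $\|\cdot\|_{TV}\le K\bar\gamma^2$. We obtain
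\[
\Big|v^a\sum_k\tilde\omega_k\hat Q_k\tilde\omega_k-\tilde\cV\Big|\le Kv^a\big(v^{-\eps_*/2}\bar\gamma+v^\delta\bar\gamma^{3/2}\big),
\]
so the left side is negligible.

The event $\{\tilde N\le n_1,\ \tilde\gamma_{n_0}\le\bar\gamma,\ \tilde\cV\succeq\frac12C_\alpha\Psi(0)\}$ belongs to $\cH$ and is likely. On it, and conditionally on $\cH$,
\[
\tilde Z=\sum_kv^{a/2}\tilde\cV^{-1/2}\tilde\omega_k\hat\eta_{k+1}
\]
is a martingale sum. The third moments of its terms add up to at most $Kv^{3a/2}\bar\gamma^2\le Kv^{-a/2+4\delta}$. By Markov's inequality, the covariance hypothesis of Lemma \ref{L:clt} holds conditionally on $\cH$, with $\eps=v^{-c}$, on a likely event of $\cH$. As $\tilde\cV$ is $\cH$-measurable, that lemma gives \eqref{E:BL} for the pair $(\tilde Z,\tilde\cV)$.

Finally, $\cV_t-\tilde\cV$ is negligible. So is $Z_t-\tilde Z$, because $M\mapsto M^{-1/2}$ is Lipschitz on $\{M\succeq cI\}$ and $|\F_t|^2\le K\cD_t\cM_t$. This proves \eqref{E:BL}.
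\end{proof}

\section{Limits of the Pre-limit Variance}\label{S:var}
Only the renewal sequence remains. Let $G_t\triangleq v(R_{N_t})/v(t)$.

\begin{proposition}\label{P:var}
If $a<1$, then $\cV_t^*-C_\alpha G_t^{-a}\Psi(0)\to0$ in probability. If $v$ is regularly varying, then $\cV_t^*\Rightarrow\cV$ for every allowed pair $(a,C_\alpha)$.
\end{proposition}

\begin{proposition}\label{P:conv}
If $G_t$ converges in law, then $v$ is regularly varying.
\end{proposition}

Both proofs use the last-renewal decomposition
\begin{equation}\label{E:last}
\P(R_{N_t}\in ds)=\bar F(t-s)\,U(ds),\qquad0\le s\le t .
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:var}]
The substitution $s=t[y]$ in \eqref{E:Vstar} gives
\begin{equation}\label{E:y}
\cV_t^*=C_\alpha\Psi(0)+C_\alpha\int_0^{\log(v(t)/v(0))}\Psi(\tau_{N_t}-\tau_{N_{t[y]}})\,ae^{ay}\,dy .
\end{equation}
By \eqref{E:Vbound}, the part $y>y_0$ is at most $K\cM_te^{-c_0y_0}$. It is therefore enough to find the limit of the integral over $[0,y_0]$ for each fixed $y_0$.

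\smallskip
\noindent\textbf{Case I: $a<1$.}
For $y\le-\log G_t$ we have $N_{t[y]}=N_t$. This range, together with the first term of \eqref{E:y}, contributes $C_\alpha G_t^{-a}\Psi(0)$. For the other values of $y$ we use the bound
\begin{equation}\label{E:few}
\P(1\le N_t-N_s\le n)\le U(u)\bar F(t-s-u)+Kn/v(u),\qquad0<u<t-s .
\end{equation}
To prove it, note that the first renewal after $s$ lies in $(t-u,t]$ with probability
\[
\E\,U\big([0,s]\cap(t-u-D_1,t-D_1]\big)\le U(u)\bar F(t-s-u).
\]
If that renewal comes earlier, we apply \eqref{R2} from it.

Take $s=t[y]$, $v(u)=v(t)^{(1+a)/2}$ and $n=\lceil Mv(t)^a\rceil$, with $y,M>0$ fixed. By subadditivity, $v(t-s-u)\ge(1-e^{-y}-o(1))v(t)$. So the right side of \eqref{E:few} tends to zero. Since $\tau_{N_t}-\tau_{N_s}\ge\alpha_t(N_t-N_s)$ and $M$ is arbitrary,
\[
\Psi(\tau_{N_t}-\tau_{N_{t[y]}})\ind_{\{N_{t[y]}<N_t\}}\longrightarrow0\quad\text{in probability}.
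\]
Bounded convergence proves the first assertion.

Suppose now that $v$ is regularly varying, and let $u\in(0,1)$. By \eqref{E:last} and \eqref{RV}, $\P(G_t\le u)$ tends to $\frac{\sin\pi\beta}{\pi}\int_0^{u^{1/\beta}}z^{\beta-1}(1-z)^{-\beta}dz$ if $\beta>0$. If $\beta=0$, only times $s=o(t)$ contribute, and the limit is $u$. Hence $G_t\Rightarrow G$.

\smallskip
\noindent\textbf{Case II: $a=1$.}
Start the renewals at a large time $s$. Put
\[
x_n=\log\frac{\tilde v(s+R_n)}{\tilde v(s)},\qquad T^s_n=\sum_{k<n}\frac1{v(s+R_k)},\qquad\zeta^s_u=x_{n(u)},
\]
where $n(u)=\min\{n:T^s_n\ge u\}$, which is finite by \eqref{E:fromrenewal}. For $q<0$, Lemma \ref{L:gen} gives
\[
\E_ne^{q(x_{n+1}-x_n)}=\exp\big((\Lambda(q)+o(1))(T^s_{n+1}-T^s_n)\big),
\]
uniformly as $s\to\infty$. The martingale $e^{qx_n}/\prod_{k<n}\E_ke^{q(x_{k+1}-x_k)}$ is bounded up to time $n(u)$. Optional stopping gives $\E e^{q\zeta_u^s}\to e^{u\Lambda(q)}$. By the Markov property, the finite-dimensional laws of $\zeta^s$ converge to those of $\zeta$. The paths are monotone, and $\mathsf T(x)\triangleq\inf\{u:\zeta_u>x\}$ is almost surely continuous at each fixed $x>0$. So the passage times converge jointly in law as well, also along convergent sequences of positive levels.

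Fix $j>2y_0$, and apply this at the first renewal $s$ after $t[j]$. By \eqref{R3}, the level $x=\log(v(t)/v(s))$ lies in $[j/2,j]$ except with probability $Ke^{-j/2}$. Given $s$, and uniformly over this compact range of levels, the integral over $[0,y_0]$ in \eqref{E:y} has asymptotically the law of
\begin{equation}\label{E:levy}
\int_0^{y_0}\Psi\big(C_\alpha[\mathsf T(x)-\mathsf T(x-y)]\big)e^y\,dy .
\end{equation}
Since $j$ is arbitrary, it remains to let $x\to\infty$. For $\beta=1$, $\mathsf T(x)=x$ and we are done.

For $\beta<1$, the driftless subordinator $\zeta$ passes each fixed level by a jump. Its undershoot $\upsilon_x=x-\zeta_{\mathsf T(x)-}$ converges in law to the density $\bar\Pi/\E\zeta_1$, by the renewal theorem for nonlattice subordinators \cite{BvHS}. That is, $\upsilon_x\Rightarrow-\log G$. Let $\hat\zeta_u=\zeta_{\mathsf T(x)-}-\zeta_{(\mathsf T(x)-u)-}$. Take a bounded functional $\Phi$ of paths on $[0,r]$ and a bounded continuous $\psi$. Put $k(x)=\E\psi(\upsilon_x)$ for $x>0$, and $k(x)=0$ otherwise. The compensation formula gives $k(x)=\E\int_0^\infty(\psi\bar\Pi)(x-\zeta_u)\ind_{\{\zeta_u<x\}}du$. At a fixed time $u>r$, the reversed increments over $[u-r,u]$ have the law of $\zeta$ and are independent of $\zeta_{u-r}$. So the same formula gives
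\[
\E\big[\Phi(\hat\zeta)\psi(\upsilon_x);\ \mathsf T(x)>r\big]=\E\big[\Phi(\zeta)k(x-\zeta_r)\big]\longrightarrow\E\Phi(\zeta)\,\E\psi(-\log G).
\]
In the limit, $\mathsf T(x)-\mathsf T(x-y)$ in \eqref{E:levy} is thus replaced by the Lebesgue measure of $\{u:\zeta_u-\log G<y\}$, with $G$ and $\zeta$ independent. Insert the definition of $\Psi$ and use Fubini's theorem. The truncated version of \eqref{E:y} converges in law to
\[
C_\alpha^2\int_0^\infty\big(G^{-1}e^{\zeta_u}\wedge e^{y_0}\big)\,e^{-C_\alpha uH}Qe^{-C_\alpha uH}\,du .
\]
As $y_0\to\infty$, this increases to $\cV$, which is finite because $\zeta_u/u\to1<2C_\alpha h_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:conv}]
For $u\in(0,1)$ and large $t$, put
\[
s_u(t)=v^{-1}(uv(t)),\qquad\phi_t(u)=v(t)\bar F(t-s_u(t)).
\]
The function $\phi_t$ is nondecreasing. Subadditivity gives $v(t-s_u(t))\ge(1-u)v(t)$, so $\phi_t(u)\le K/(1-u)$. The image of $U(ds)/v(t)$ under $s\mapsto v(s)/v(t)$ tends to Lebesgue measure. By \eqref{E:last}, every subsequential limit of $\phi_t$ is therefore a density on $(0,1)$ of the limit law of $G_t$. By Helly's theorem, $\phi_t$ converges to a nondecreasing function $\phi$ at its continuity points. Below, $u$ is always such a point.

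Let $c_*=\phi(0+)$. We claim that $v(t)\bar F(t)\to c_*$. On one hand, $v(t)\bar F(t)\le\phi_t(u)$. On the other hand, by continuity every large $r$ can be written as $t-s_u(t)$, and then $v(r)\bar F(r)\ge(1-u)\phi_t(u)$. Letting $u\to0$ proves the claim.

If $c_*=0$, then $v$ is regularly varying with index one (Section \ref{S:renewal}). If $c_*>0$, the claim shows that
\begin{equation}\label{E:fe}
v(t-s_u(t))/v(t)\longrightarrow c_*/\phi(u).
\end{equation}
We prove by induction that $v(kt)/v(t)$ has a limit $\ell_k\in[1,k]$ for every integer $k\ge1$. This is clear for $k=1$. Assume it for $k$, and put $u_t=v(t/(k+1))/v(t)\in[1/(k+1),1]$. Suppose that $\liminf u_t<u<\limsup u_t$.

Whenever $u_t>u$, we have $s_u(t)<t/(k+1)$, and so
\[
\frac{v(t-s_u(t))}{v(t)}\ge\frac{v(kt/(k+1))}{v(t)}=(\ell_k+o(1))u_t .
\]
Whenever $u_t<u$, the reverse inequality holds. By \eqref{E:fe},
\[
\ell_k\limsup u_t\le c_*/\phi(u)\le\ell_k\liminf u_t,
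\]
a contradiction. So $u_t$ converges, which completes the induction.

Consequently $v(zt)/v(t)$ has a finite positive limit for every rational $z>0$. This limit is multiplicative and monotone in $z$, hence of the form $z^\beta$, with $\beta\in[0,1]$. Monotonicity of $v$ extends the convergence to all $z>0$.
\end{proof}

\section{Proofs of Auxiliary Results and Preliminaries}\label{S:aux}
\subsection{Proofs of Lemmas \ref{L:weights} and \ref{L:clt}}\label{S:auxproofs}

\begin{proof}[Proof of Lemma \ref{L:weights}]
Let $S$ be the sum of the $\xi_k$ over an interval of length $n$. Burkholder's inequality \cite[Theorem 21.1]{Bu} gives, for $q\ge2$,
\[
\E|S|^q\le K_q\big((n\varsigma^2)^{q/2}+\E\max|\xi_k|^q\big)\le K_qn_1(\varsigma\sqrt n+1)^q .
\]
There are at most $n_1^2$ intervals. Taking $q$ large, we see that it is likely that $|S|\le v^{\delta/2}(\varsigma\sqrt n+1)$ for all of them.

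Now cut the integers into blocks of length $\ell$, and extend $\xi$ and $\omega$ by zero. In each block, sum by parts starting from an index where $|\omega_k|$ is least. The block contributes at most $v^{\delta/2}(\varsigma\sqrt\ell+1)$ times the sum of this least value and the variation of $\omega$ in the block. The least values add up to at most $\|\omega\|_1/\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:clt}]
This is Lindeberg's argument, and we may assume $\eps\le1$. Delete all terms from the first index at which the cumulative conditional covariance $V_k$ fails to satisfy $V_k\preceq(1+\eps)I$. This rule is predictable. Append a conditionally Gaussian term that brings the total covariance to $(1+\eps)I$. These changes alter $\E\psi$ by $O(\sqrt\eps)$.

Let $S_k$ be the partial sums of the retained terms. For smooth $\psi$, consider $\E\psi(S_k+((1+\eps)I-V_k)^{1/2}\cN)$. Passing from $k-1$ to $k$ replaces a conditionally Gaussian vector by one with the same conditional mean and covariance. By Taylor's formula, the change is at most $K_d\|\nabla^3\psi\|_\infty\E|\xi_k|^3$. Sum over $k$, and smooth a Lipschitz $\psi$ at scale $\eps^{1/3}$.
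\end{proof}

\subsection{Regeneration}\label{S:regen}
We recall the splitting construction; see \cite[Ch.~VII]{As} and \cite{HL}. Let $\nu$ be the law of $X_0$. The transition density $p_1$ at time one is locally bounded below. So $p_1(x,\cdot)\ge p_*\nu$ for all $x\in B$, with some $p_*\in(0,1)$.

Start \emph{trials} at $\sigma_1=\sigma_B$ and at $\sigma_{j+1}=\inf\{t\ge\sigma_j+1:X_t\in B\}$. At time $\sigma_j+1$, use an independent uniform variable to declare a success with probability $p_*\nu(X_{\sigma_j+1})/p_1(X_{\sigma_j},X_{\sigma_j+1})$, where $\nu$ also denotes the density. Given the past at $\sigma_j$, the trial succeeds with probability $p_*$, and in that case $X_{\sigma_j+1}$ has law $\nu$.

Let $R_0=0$, and let $R_n$ be the time of the $n$-th success. These are stopping times of the enlarged filtration, for which $W$ is still a Brownian motion. Let $\cG_0$ be trivial. For $n\ge1$, let $\cG_n$ be generated by $R_n$ and the history up to time $R_n-1$, and put $\hat X_n=X_{R_n-1}\in B$. The history up to time $R_n$ is $\cG_{n+1}$-measurable.

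Given $\cG_n$, the path after $R_n-1$ is the diffusion started at $\hat X_n$ and conditioned on the success of its first trial. Its density with respect to the unconditioned law is at most $1/p_*$. The process after $R_n$ is independent of $\cG_n$ and has the original law. In particular, the pairs $(D_n,\hat X_n)$ are independent and identically distributed. The measure $\E\int_0^{R_1}\ind_{\{X_s\in\cdot\}}ds$ is invariant, and we take it as $\mu$.

We may assume $\w\ge\ind_B$. Khas'minskii's lemma states that $\sup_x\E_x\int_0^{\sigma_B}c\,\w(X_s)\,ds\le\eps<1$ implies $\sup_x\E_x\exp(\int_0^{\sigma_B}c\,\w(X_s)\,ds)\le(1-\eps)^{-1}$. Each trial lasts one unit of time, $\w$ is bounded, and the number of trials per success is geometric. So the integral of $\w(X)$ up to the second success has an exponential moment, uniformly in the starting point. In particular, $\mu(\w)<\infty$.

\subsection{Renewal estimates}\label{S:renewal}
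Wald's identity gives $\E A_{R_{N_t+1}}=U(t)$. The last cycle contributes at most $(\E\sum_{n\le N_t}\mathcal A_{n+1}^2)^{1/2}\le KU(t)^{1/2}$. Hence $\E A_t\sim U(t)$. As $U$ is nondecreasing and subadditive, the function $1-e^{-t}+\int_0^1U(t+u)\,du$ is an admissible $v$. Every admissible $v$ is comparable to $U$ on $[0,\infty)$.

With $\m(t)=\E[D_1\wedge t]$, we have, for integers $q,n\ge1$ and $s\le t$,
\begin{gather}
\E(N_t+1)^q\le q!\,U(t)^q,\qquad U(t)\bar F(t)\le1,\qquad t\le U(t)\m(t)\le2t,\label{R1}\\
\P(N_t<n)\le n\m(t)/t\le Kn/v(t),\label{R2}\\
U(s)\bar F(t)\le\P(N_t=N_s)\le Kv(s)/v(t).\label{R3}
\end{gather}
The first bound in \eqref{R1} follows by ordering $q$ renewals, and the second follows from \eqref{E:last}. The third is Wald's identity for the variables $D_n\wedge t$. Estimate \eqref{R2} is Markov's inequality for their sum. For \eqref{R3}, integrate \eqref{E:last} over $[0,s]$, and use $\bar F(t-s)\le1/U(t-s)$ and $U(t)\le U(s)+U(t-s)$.

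By subadditivity, $\chi_n=1-\gamma_{n+1}/\gamma_n\le1\wedge(v(D_{n+1})/v(R_n))$. By \eqref{R1}, $\P(v(D_1)>z)\le K/z$, so $\E v(D_1)^{7/8}<\infty$. With H\"older's inequality, this gives
\begin{equation}\label{R4}
\E_n\chi_n\le Kv(R_n)^{-7/8},\qquad\E_n\Big[\chi_n\int_{R_n}^{R_{n+1}}\w(X_s)\,ds\Big]\le Kv(R_n)^{-3/4}.
\end{equation}

Finally, the Laplace--Stieltjes transforms of $U$ and $\m$ at $z$ have product $1/z$. If $v$ is regularly varying with index $\beta$, Karamata's Tauberian theorem and the monotone density theorem \cite[\S1.7]{BGT} give
\begin{equation}\label{RV}
\frac{v(t)\m(t)}t\to\frac1{\Gamma(1+\beta)\Gamma(2-\beta)},\qquad v(t)\bar F(t)\to\frac{\sin\pi\beta}{\pi\beta},
\end{equation}
where the last limit is $1$ for $\beta=0$. Conversely, if $v\bar F\to0$, then $t\m'(t)/\m(t)\to0$ by \eqref{R1}. So $\m$ is slowly varying, and the Tauberian theorem shows that $v\sim t/\m$ is regularly varying with index one.

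\end{document}
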